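# Node Potentials for Weighted Matchings: Tight Bounds for Edge-by-Edge Optimality Criteria

Claude

*Autonomous unpublished manuscript*

We study optimality criteria for weighted matchings which label the nodes and test each edge against the labels of its two ends only, as the reduced-length criterion for ordinary flows does. Suppose that such a criterion stays correct when unmatched edges are deleted. For $n$ nodes and integral weights up to $W$, the worst-case label size is then $\Theta(\log\binom{n+W}{W})$ bits, even on planar graphs of maximum degree 3. On complete graphs, convex criteria need $\Theta(n)$ real potentials per node, and linear criteria need $\Theta(n^3)$ constraints. If a relative error $\epsilon\in[2/n,1/50]$ is tolerated, convex criteria need $\Theta(\epsilon^{-1}\log(\epsilon n))$ potentials per node. Without the assumption on deletions, the label size drops to $\Theta(\log n\log W)$ for $W\ge n$. We also derive lower bounds for certifying shortest valid paths.

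**Keywords:** balanced network flows; weighted matchings; node potentials; complementary slackness; local certification; shortest path problems

## 1. PRELIMINARIES

This paper asks whether the blossom variables in the primal-dual (PD) algorithm of Fremuth-Paeger and Jungnickel [5] can be traded for additional node potentials.

An ordinary circulation is proved optimal by one number per node, and each arc is checked from the numbers at its ends. The start-up procedure of [5, Section 38] supplies potentials of this kind, but it leaves $O(n)$ augmentations to the PD method. The final certificate [5, Theorem 34.1] uses modified lengths, which depend on a whole shrinking family. We determine how much the nodes must store if the check is to be as local as for ordinary flows.

We work with 1-matchings. These are special balanced flows whose augmenting paths correspond to valid paths, so our lower bounds apply to balanced networks. The upper bounds are proved for 1-matchings only. All bounds concern certificates, not running times.

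Let $G=(V,E)$ be a simple graph with $n$ nodes, and let $M$ be a matching of $G$. The mate of a node $v$ is written $\bar v$, and nodes without a mate are **exposed**. An **instance** $(H,w)$ consists of an edge set $M\subseteq H\subseteq E$ and weights $w:H\to\mathbf R_{\ge0}$. It is **optimal** if $M$ has maximum weight among the matchings in $H$. It is a **$W$-instance** if all weights lie in $\{0,\dots,W\}$. Logarithms are binary.

We use the following outcome of Edmonds' algorithm [3]; see also [6].

**Theorem 1.1.** *For every optimal instance, there are $y:V\to\mathbf R_{\ge0}$, a nested family $\mathcal S$ of odd sets with at least three nodes, and numbers $z_S>0$ for $S\in\mathcal S$, such that*

- (d1) *$w(uv)\le y(u)+y(v)+\sum_{S\ni u,v}z_S$ for all $uv\in H$, with equality on $M$,*
- (d2) *$y(v)=0$ for every exposed node $v$,*
- (d3) *each $S\in\mathcal S$ has exactly one node without a mate in $S$, its **base** $\beta(S)$,*
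- (d4) *for each $S\in\mathcal S$, shrinking the maximal members of $\mathcal S$ properly inside $S$ turns $H[S]$ into a factor-critical graph.*

*If $w$ is integral, then $2y$ and $2z$ can be chosen integral.*

For (d4), note that dissolving the blossoms with zero dual value preserves factor-criticality. In a $W$-instance, we have $y(v)\le W$ and $\sum_{S\ni v}z_S\le W$. The second inequality holds because the smallest set containing $v$ contains an edge of $M$.

As an example, take the triangle on the nodes $1,2,3$, with unit weights and $M=\{23\}$. Without odd sets, (d1) and (d2) would force $y(2),y(3)\ge1$ and $y(2)+y(3)=1$. Hence ordinary potentials fail, whereas $y\equiv0$ and $z_{\{1,2,3\}}=1$ prove optimality.

The closest earlier work is that of Barahona [1] and of Ventura and Eisenbrand [16], who obtained linear programs of polynomial size for testing optimality. The program in [16] treats perfect matchings and has size $O(n^3)$; see also [17]. In particular, the exponential bound of Rothvoss [14] does not apply to optimality tests.

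Node labels are also studied as proof labeling schemes [12]. In that setting, $O(\log W)$ bits suffice for weighted bipartite matchings [9], and approximate schemes are known for general graphs [2]. We know of no earlier lower bound on the number of potentials, and of no exact scheme of polylogarithmic size for weighted matchings in general graphs.

## 2. POTENTIAL CRITERIA

A **criterion** for $(G,M)$ consists of a nonempty label set $\Lambda_v$ for every node, and a **test** $T_e\subseteq\Lambda_u\times\Lambda_v\times\mathbf R$ for every edge $e=uv$. A labeling $\lambda$ **passes** the instance $(H,w)$ if

$$(\lambda(u),\lambda(v),w(e))\in T_e\qquad\text{for all } e=uv\in H.$$

An instance is **accepted** if some labeling passes it. The tests may depend on $G$ and $M$ in any way and need not be computable. There are two restrictions: a test sees only two labels, and edges outside $H$ are not tested. Section 6 lifts the second restriction.

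A criterion is **exact** if it accepts precisely the optimal instances, and **$W$-exact** if this holds among the $W$-instances. Its **size** is $\max_v\log|\Lambda_v|$.

A criterion is **convex of dimension $d$** if every $\Lambda_v$ is a convex subset of $\mathbf R^d$ and every $T_e$ is convex. It is **linear** if, in addition, the label sets are polyhedra and each test asks for the solvability of a system of linear equations and inequalities. This system involves $\lambda(u)$, $\lambda(v)$, $w(e)$, and unknowns private to $e$.

**Lemma 2.1.** *Let $y$ and $p_1,\dots,p_k$ be nonnegative functions on $V$ such that*

- (p1) *$w(uv)\le y(u)+y(v)+\sum_i\min\{p_i(u),p_i(v)\}$ for all $uv\in H$, with equality on $M$,*
- (p2) *$y(v)=0$ for every exposed node $v$,*
- (p3) *every level set $\{v:p_i(v)>\tau\}$, $\tau\ge0$, has at most one node without a mate in this set.*

*Then $(H,w)$ is optimal.*

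**Proof.** For any matching $M^*$, the sum of $\min\{p_i(u),p_i(v)\}$ over $uv\in M^*$ is the integral over $\tau$ of the number of edges of $M^*$ inside the level set. By (p3), $M$ maximizes this number for every $\tau$. By (p2), $M$ also maximizes the sum of $y(u)+y(v)$. Now apply (p1). ∎

Following the idea of [1, 16], we introduce one potential for each possible base. In the **basic criterion**, the label of $v$ is a pair $(y(v),p(v))$ with $y(v)\ge0$ and $p(v)\in\mathbf R_{\ge0}^V$. For exposed $v$, we require $y(v)=0$ and $p_\beta(v)=0$ for all $\beta\ne v$. Every edge tests (p1). An edge $uv\in M$ also tests

$$p_u(u)\ge p_u(v),\qquad p_v(v)\ge p_v(u),\qquad p_\beta(u)=p_\beta(v)\quad(\beta\ne u,v).\tag{1}$$

In our example, one takes $p_1\equiv1$ and sets everything else to zero.

**Theorem 2.2.** *The basic criterion is exact and linear. It has dimension $n+1$ and at most $2n+1$ constraints per edge. Moreover, every $(G,M)$ has a $W$-exact criterion of size at most $4\log\binom{n+W}{W}$.*

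**Proof.** If a labeling passes, then $\beta$ is the only node that can lack a mate in a level set of $p_\beta$. So Lemma 2.1 applies.

Conversely, given an optimal instance, use Theorem 1.1 and put

$$p_\beta(v):=\sum\{z_S: v\in S,\ \beta(S)=\beta\}.$$

The sets with base $\beta$ form a chain. Hence $\min\{p_\beta(u),p_\beta(v)\}$ is the total value of those among them which contain both $u$ and $v$. Thus (d1) gives (p1), while (d2) and (d3) give the other conditions.

An edge outside $M$ expresses each minimum by one private unknown and two inequalities. On an edge of $M$, the minima are linear by (1).

For $W$-instances, we may restrict ourselves to half-integral labels with $y(v)\le W$ and $\|p(v)\|_1\le W$. There are at most $(2W+1)\binom{n+2W}{n}$ of these, and each of the two factors is at most $\binom{n+W}{n}^2$. ∎

## 3. STAIRCASES

The lower bounds of Sections 4, 5, and 7 come from one family of graphs. A **staircase** with $m$ levels has the following parts:

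- two exposed nodes $s,t$, regarded as the upper ends of level $0$;
- for $i=1,\dots,m$, one edge of $M$, with a designated lower end and upper end;
- two further edges $u\bar u,v\bar v\in M$, where $\bar u,\bar v$ are regarded as the lower ends of level $m+1$;
- the **bridge** $uv\notin M$;
- for all $i<j$, a **step** from each upper end of level $i$ to each lower end of level $j$.

Let $\zeta\in\mathbf R_{\ge0}^m$ be a vector of **tolls** with sum $W$. A step from level $i$ to level $j$ pays $\zeta_{i+1}+\dots+\zeta_{j-1}$, the tolls of the levels that it skips. The instance $I(\zeta)$ consists of $M$, the bridge, and the steps. A step has weight $W$ minus its payment, and all other edges have weight $W$.

The **gain** of an alternating path or cycle $P$ is $w(P\setminus M)-w(P\cap M)$.

**Observation 3.1.** *Every augmenting path in $I(\zeta)$ pays at least $W$. The instance $I(\zeta)$ is optimal.*

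**Proof.** An alternating path from $s$ enters each matching edge at its lower end until it reaches $\bar u$ or $\bar v$. It then crosses the bridge and descends. Each of the levels $1,\dots,m$ is visited at most once, and so is skipped on the way up or on the way down.

The gain of an augmenting path is $W$ minus its payment, which is at most zero. Any other component of the symmetric difference of $M$ and another matching has at least as many edges in $M$ as outside. Its gain is at most zero as well. ∎

For disjoint sets $X,X'\subseteq\{1,\dots,m\}$, let $P(X,X')$ be the following augmenting path. Its **ascent** runs from $s$ through the levels in $X$ and through $\bar u$ to $u$. It then takes the bridge. Its **descent** runs from $v$ through $\bar v$ and the levels in $X'$ to $t$.

The next lemma is a cut-and-paste argument of the kind used in [9, 12].

**Lemma 3.2.** *Let $\zeta,\zeta'$ have sum $W$, and let $\lambda,\lambda'$ pass $I(\zeta),I(\zeta')$, respectively. Suppose that the labels $\lambda(u),\lambda'(v)$ satisfy the test of the bridge, as is the case if $\lambda(u)=\lambda'(u)$. Then, for all disjoint $X,X'$, an instance with edge set $M\cup P(X,X')$ is accepted in which $P(X,X')$ has gain*

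$$\zeta(X)+\zeta'(X')-W.\tag{2}$$

**Proof.** On the descent, use the labels $\lambda'$ and the weights of $I(\zeta')$. Everywhere else, use $\lambda$ and the weights of $I(\zeta)$. Apart from the bridge, each edge sees exactly what it sees in one of the two given instances. So all tests are satisfied. The ascent pays $W-\zeta(X)$ and the descent pays $W-\zeta'(X')$. ∎

The weights of $I(\zeta)$ depend affinely on $\zeta$. For a convex criterion, a convex combination of passing labelings therefore passes the instance with the correspondingly combined tolls.

We also need a sparse version. Take a staircase with $2k$ levels and group them into the pairs $\{2i-1,2i\}$. Levels $0$ and $2k+1$ form groups of their own. The **ladder** $L_k$ keeps only the steps between consecutive groups.

The ladder has $4k+6$ nodes and maximum degree 3. It is planar: its steps form $k+1$ disjoint 4-cycles, which can be drawn concentrically, with two matching edges between consecutive cycles and the path $\bar u,u,v,\bar v$ outside.

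On a ladder, only the odd levels carry tolls, and we write $\zeta_i$ for the toll of level $2i-1$. Given $\zeta$ and $\zeta'$, let $X$ contain $2i-1$ if $\zeta_i>\zeta_i'$, and $2i$ otherwise. Let $X'$ consist of the other levels. Then $P(X,X')$ lies in $L_k$, and the proof of Lemma 3.2 applies within $L_k$. The path pays

$$\sum_{i=1}^k\min\{\zeta_i,\zeta_i'\}.\tag{3}$$

## 4. EXACT CRITERIA

We now show that the bounds of Theorem 2.2 are optimal up to constant factors.

**Theorem 4.1.** *For all $n\ge26$ and $W\ge1$, there is a planar graph with $n$ nodes and maximum degree 3, together with a matching, for which every $W$-exact criterion has size at least $\frac18\log\binom{n+W}{W}$.*

**Proof.** Take $L_k$ with $k=\lfloor(n-6)/4\rfloor$, and add isolated nodes if necessary. For each integral toll vector with sum $W$, fix a passing labeling.

If $\zeta\ne\zeta'$, then (3) is less than $W$. By Lemma 3.2, their labelings must differ at $u$, since otherwise a nonoptimal instance would be accepted. Hence

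$$|\Lambda_u|\ge\binom{k-1+W}{W}=\prod_{i=1}^W\Bigl(1+\frac{k-1}{i}\Bigr).$$

Since $n\le8(k-1)$, the eighth power of this product is at least $\prod_{i=1}^W(1+n/i)=\binom{n+W}{W}$. ∎

For $W\ge n^2$, the size is thus $\Theta(n\log W)$, while $O(\log W)$ bits suffice on bipartite graphs.

**Theorem 4.2.** *Let $n\ge10$ be even, let $G=K_n$, and let $M$ leave two nodes exposed. Every exact convex criterion has dimension at least $n/2-4$. In every exact linear criterion, each edge joining two different edges of $M$ has at least $n/2-4$ constraints. The total number of constraints is at least $(\frac14-o(1))n^3$.*

**Proof.** Let $uv$ join two different edges of $M$. It is the bridge of a staircase with $m=n/2-3$ levels. Put $W=1$, and let $\lambda^i$ pass the instance whose toll vector is the $i$th unit vector.

Suppose that the dimension is at most $m-2$. By Radon's theorem, two disjoint subfamilies of $\lambda^1(u),\dots,\lambda^m(u)$ have intersecting convex hulls. Taking the corresponding convex combinations, we obtain toll vectors $\zeta,\zeta'$ with disjoint supports $X,X'$, and passing labelings with $\lambda(u)=\lambda'(u)$. The gain (2) equals 1, a contradiction.

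In the linear case, suppose that the bridge has at most $m-2$ constraints, and let $A$ be the coefficient matrix of $\lambda(u)$ in them. Apply Radon's theorem to the points $A\lambda^i(u)$ instead. We obtain $A\lambda(u)=A\lambda'(u)$, so $\lambda(u),\lambda'(v)$ satisfy the test of the bridge. The same contradiction follows.

Finally, there are $(n-2)(n-4)/2$ choices for the edge $uv$. ∎

A cubic bound also holds in the setting of [16], where $M$ is perfect and competes with perfect matchings only. Take a staircase with $n/2-4$ levels in which $s,t$ have mates. Add the edge $\bar s\bar t$, and put $w(s\bar s)=0$ and $w(t\bar t)=w(\bar s\bar t)=W=1$. The alternating cycles then correspond to the former augmenting paths and have the same gains.

Now apply Radon's theorem to the constraints of $uv$ and $\bar s\bar t$ together, and paste at both edges. This shows that the two edges have at least $n/2-5$ constraints between them. Averaging over their choice gives $\Omega(n^3)$ constraints. So linear criteria cannot improve on the order $n^3$ obtained in [16]. We make no such claim for arbitrary extended formulations.

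## 5. APPROXIMATE CRITERIA

A start-up procedure does not have to reach the optimum. We therefore call a criterion an **$\epsilon$-criterion** if it accepts every optimal instance, and accepts no instance having a matching of weight greater than $(1+\epsilon)w(M)$.

We need two facts which are familiar from sparse recovery.

- (r1) There is a constant $C$ such that, for $1\le K\le n$, some real matrix $A$ with $n$ columns and at most $CK\log(2n/K)$ rows has the following property: every assignment of signs $\pm1$ to at most $K$ coordinates extends to a vector $\sigma$ in the row space of $A$ with $\|\sigma\|_\infty\le1$.
- (r2) For $1\le k<m$, an $m$-set has at least $(m/(4k))^{k/2}$ subsets of size $k$ whose pairwise intersections have fewer than $k/2$ elements.

Fact (r1) expresses the existence of $K$-neighborly centrally symmetric polytopes, whose vertices are the columns of $A$ and their negatives; see Linial and Novik [13]. If the bound on the number of rows is at least $n$, one takes the identity matrix. Fact (r2) is Lemma 10.12 of [4]. The volume argument below is adapted from the same sources.

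**Theorem 5.1.** *Let $2/n\le\epsilon\le1/50$.*

(a) *Every $(G,M)$ with $n$ nodes has a convex $\epsilon$-criterion of dimension $O(\epsilon^{-1}\log(\epsilon n))$.*

(b) *If $G=K_n$ and $|M|=\lfloor n/4\rfloor$, every convex $\epsilon$-criterion has dimension at least $\log(\epsilon n)/(500\epsilon)$.*

**Proof.** (a) Put $k=\lceil1/\epsilon\rceil$, and take $A$ from (r1) with $K=\min\{n,2k+2\}$. Compress each label of the basic criterion by the linear map

$$(y,p)\mapsto(Y,Ap),\qquad Y:=y+\tfrac12\sum_\beta p_\beta.$$

The new label sets are the images of the old ones. The new test of an edge is satisfied if the two compressed labels have preimages which satisfy the old test. This criterion is convex, has the required dimension, and accepts every optimal instance. Note that different edges at a node may use different preimages.

Suppose that a compressed labeling passes $(H,w)$. Let $Q$ be an alternating path or cycle with at most $k$ edges outside $M$, such that $M\triangle Q$ is a matching. We claim that $Q$ has gain at most zero.

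Give the at most $K$ nodes of $Q$ alternating signs, and extend these to a vector $\sigma$ by (r1). For $v$ on $Q$, put

$$\eta(v):=Y(v)-\tfrac12\sigma_v\langle\sigma,p(v)\rangle.$$

Since $\sigma$ lies in the row space of $A$, this number does not depend on the preimage chosen. We have $\eta(v)\ge0$, because $\|\sigma\|_\infty\le1$. If $v$ is exposed, then $y(v)=0$ and $p(v)$ is supported on $v$, so $\eta(v)=0$.

Let $uv$ be an edge of $Q$ with $\sigma_u=1$ and $\sigma_v=-1$. For the preimages used by this edge, (p1) gives

$$
\begin{aligned}
w(uv)&\le Y(u)+Y(v)-\tfrac12\|p(u)-p(v)\|_1\\
&\le Y(u)+Y(v)-\tfrac12\langle\sigma,p(u)-p(v)\rangle=\eta(u)+\eta(v).
\end{aligned}
$$

If $uv\in M$, both inequalities are equalities, the second one by (1). A node covered by $Q\setminus M$ but not by $Q\cap M$ is exposed. Summing over $Q$ therefore proves the claim.

Now let $M^*$ be any matching in $H$, and consider a component $D$ of $M\triangle M^*$. If $D$ has at most $k$ edges of $M^*$, the claim applies to $D$ itself. Otherwise, apply it to every window of $k$ consecutive edges of $M^*$ in $D$, together with the adjacent edges of $M$. If $D$ is a path, include the windows which are cut short by its ends.

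Each edge of $M^*\cap D$ occurs $k$ times, and each edge of $M\cap D$ at most $k+1$ times. Hence $k\,w(M^*\cap D)\le(k+1)\,w(M\cap D)$. It follows that $w(M^*)\le(1+\epsilon)w(M)$.

(b) Put $k=\lfloor1/(50\epsilon)\rfloor$, so that $k\ge1/(100\epsilon)$. Note that $n\ge100$. It suffices to show that the dimension $d$ satisfies $5^d\ge(\epsilon n)^{k/2}$. Assume the contrary.

Take any two exposed nodes and any set of at least $|M|/2$ matching edges. They carry a staircase with $m\ge|M|/2-2\ge n/10$ levels, and $m/(4k)\ge\epsilon n$. By (r2), there is a family $\mathcal X$ of more than $5^d$ sets of $k$ levels, with pairwise intersections smaller than $k/2$.

Put $W=1$. For $X\in\mathcal X$, let $\zeta^X$ place the toll $1/k$ on each level of $X$, and let $\lambda^X$ pass $I(\zeta^X)$. Let $B$ be the convex hull of the points $\lambda^X(u)$. Each of the sets

$$\tfrac45\lambda^X(u)+\tfrac15B\qquad(X\in\mathcal X)$$

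lies in $B$ and has at least $5^{-d}$ times its volume, measured in the affine hull of $B$. So two of these sets intersect, say those of $X$ and $Z$.

By convexity, there are toll vectors $\zeta\ge\frac45\zeta^X$ and $\zeta'\ge\frac45\zeta^Z$ with passing labelings that agree at $u$. Apply Lemma 3.2 to $X$ and $Z\setminus X$. We obtain a labeled and weighted augmenting path which satisfies all its tests. It contains at most $2k+2\le4k$ edges of $M$, and its gain is at least $\frac45+\frac25-1=\frac15$.

Repeat this construction on the nodes not yet used by a path, as long as at least half of the edges of $M$ are unused. There are enough exposed nodes, since every path uses two of them and at least two edges of $M$. We obtain more than $|M|/(8k)$ node-disjoint paths.

Let $H$ consist of $M$ and these paths. Give the unused edges of $M$ weight 1, and label the unused nodes as in a labeling that passes the instance $(M,1)$. All tests in $H$ are satisfied. But $w(M)=|M|$, and the total gain of the paths exceeds $|M|/(40k)>\epsilon|M|$, a contradiction. ∎

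For $\epsilon=1/50$, the proof shows the following. A convex criterion with $o(\log n)$ potentials per node which recognizes every optimum also accepts a matching with $\Omega(n)$ disjoint improving paths. This is the order of the number of augmentations which the start-up procedure of [5] may leave.

## 6. CRITERIA FOR A FIXED GRAPH

Lemma 3.2 deletes edges, and we now show that this is essential. A criterion is **$W$-exact on $G$** if it is correct for the $W$-instances with $H=E$. Its tests may then rely on the presence of every edge.

**Theorem 6.1.** *Every $(G,M)$ has a criterion of size $O(\log n\log(nW))$ which is $W$-exact on $G$.*

**Proof.** Take an optimal instance and the dual solution of Theorem 1.1.

Let $T$ be a maximal member of $\mathcal S$ properly inside $S\in\mathcal S$, and suppose that $\beta(T)\ne\beta(S)$. Then $\beta(S)\notin T$. We claim that $G[S\setminus T]$ contains a path from $\beta(S)$ to the mate of $\beta(T)$.

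In the factor-critical graph of (d4), $M$ induces a matching which misses only the node containing $\beta(S)$. Compare it with a matching which misses only $T$. This gives a path between these two nodes which enters $T$ by an edge of $M$. By (d4) and induction, all shrunk sets induce connected subgraphs. So the path can be expanded, and the claim follows.

Now split $\mathcal S$ into heavy chains, as in [15]: each set is followed in its chain by a largest member of $\mathcal S$ properly inside it, if there is one. A set which starts a new chain has at most half the size of its parent. Hence a node belongs to sets of at most $\log n$ chains.

For a chain $S_1\supset\dots\supset S_l$, put $p(v):=\sum_{S_i\ni v}z_{S_i}$. The claim yields a simple path in $S_1$, the **spine**, which starts at $\beta(S_1)$ and visits all bases of the chain. Along the spine, $p$ is nondecreasing, and every base other than the start is preceded by its mate. Name the chain by the start of its spine and the number of chains above it. These names are distinct.

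The label of $v$ holds $y(v)$ and, for each chain with $p(v)>0$, its name and the value $p(v)$. Values not listed are read as zero. If $v$ lies on the spine, the label also holds its position there, its predecessor, and its successor. This takes $O(\log n\log(nW))$ bits. We impose (p1), (p2), and the following conditions for each name:

- (s1) Only the start node given in the name may have position 0.
- (s2) If $v$ has position $i>0$, its predecessor is a neighbor in $G$. This neighbor has position $i-1$, has successor $v$, and has a value at most $p(v)$.
- (s3) If $v$ is exposed and $p(v)>0$, then $v$ has position 0. If $v$ is matched and $p(v)>p(\bar v)$, then $v$ has position 0, or it has a positive position and predecessor $\bar v$.

Each condition either restricts a single label or is a test on one edge. The labeling above satisfies all of them.

Conversely, let a labeling pass, and fix a name. By (s1), (s2), and induction, at most one node $v_i$ has position $i$, and $p(v_0)\le p(v_1)\le\cdots$. Suppose that two nodes of a level set $\{p>\tau\}$ have no mate in it. By (s3), they are $v_i$ and $v_j$ for some $i<j$, and the mate of $v_j$ is $v_{j-1}$. But $p(v_{j-1})\ge p(v_i)>\tau$, a contradiction. So (p3) holds, and Lemma 2.1 applies. ∎

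A node can check all these conditions from its own edges and the labels of its neighbors. Given identifiers of $O(\log n)$ bits, we have therefore obtained a proof labeling scheme [12] of size $O(\log n\log(nW))$ for maximum weight matchings in general graphs. Korman and Kutten [11] gave a scheme of comparable size for minimum spanning trees.

The next proof is an entropy version of the counting argument of Gavoille et al. [7] for distance labels in trees.

**Theorem 6.2.** *Let $h\ge2$, $n=2^{h+1}-1$, and $W\ge2h$. There is a pair $(G,M)$ with $n$ nodes such that every criterion which is $W$-exact on $G$ has size at least $\frac{h-1}{2}\log\lfloor W/h\rfloor$.*

**Proof.** The nodes are the binary strings of length at most $h$. For each $x$ of length less than $h$, the graph contains the triangle on $x,x0,x1$, and $M$ contains the edge joining $x0$ and $x1$. In addition, two strings of length $h$ are adjacent if they differ in one bit.

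Put $\mu=\lfloor W/h\rfloor$. For each $x$ of length $j<h$, choose $Z(x)\in\{j\mu+1,\dots,(j+1)\mu\}$. An edge has weight $Z(x)$, where $x$ is the longest common prefix of its ends.

Let $S_x$ be the set of strings with prefix $x$. Give it the dual value $Z(x)$ minus the value of $Z$ at the parent of $x$, where nothing is subtracted at the root. With $y\equiv0$, these values satisfy (d1)–(d3). So the instance is optimal. Fix a passing labeling for every choice of $Z$.

Let $u=x0\tau$ and $v=x1\tau$ have length $h$, with $\tau$ nonempty. The set $S_{x0}\setminus\{u\}$ has a perfect matching with one edge from each triangle in $S_{x0}$. To obtain it, match every proper ancestor of $u$ in $S_{x0}$ to its child off the path to $u$, and keep $M$ in the other triangles. The same holds for $S_{x1}\setminus\{v\}$.

Using these two matchings, and $uv$ in place of the edge joining $x0$ and $x1$, we get another maximum weight matching. Thus any increase of $w(uv)$ destroys the optimality of $M$. Consequently, $Z(x)$ is the largest weight in $\{0,\dots,W\}$ which satisfies the test of $uv$ with the given labels. In particular, the labels of $u$ and $v$ determine $Z(x)$.

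Now choose all values $Z(x)$ independently and uniformly, and write $\mathsf H$ for entropy. Let $Z_{<j}$ denote the values at the strings of length less than $j$. For a string $\rho$ of length $h-j$, let $\lambda_\rho$ be the tuple of labels of the $2^j$ strings of length $h$ with suffix $\rho$. Put

$$a_j:=2^{-j}\max_{|\rho|=h-j}\mathsf H(\lambda_\rho\mid Z_{<j}).$$

Let $j\le h-2$ and $|\tau|=h-j-1$. The tuple $\lambda_\tau$ consists of $\lambda_{0\tau}$ and $\lambda_{1\tau}$, and it determines all $2^j$ values $Z(x)$ with $|x|=j$. Therefore,

$$2^{j+1}a_j\ge\mathsf H(\lambda_\tau\mid Z_{<j})=2^j\log\mu+\mathsf H(\lambda_\tau\mid Z_{<j+1}).$$

Maximizing over $\tau$ gives $a_j\ge\frac12\log\mu+a_{j+1}$. Hence $a_0\ge\frac{h-1}{2}\log\mu$, and $a_0$ is the entropy of a single label. ∎

For $W\ge n$, the two theorems give the worst-case size $\Theta(\log n\log W)$. The lower bound is proved for edge tests only. We do not claim it for schemes in which a node inspects all its neighbors at once.

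## 7. APPLICATION TO SHORTEST VALID PATHS

Goldberg and Karzanov [8] certify shortest valid paths by potentials and fragments, and the PD method of [5, Section 39] does the same. We show that short node labels cannot replace the fragments, even for nonnegative lengths and a large relative error.

Let the edges of $H\setminus M$ have lengths $c\ge0$, and let the edges of $M$ have length zero. The tests now read lengths instead of weights. A criterion has **gap $r$** if

- it accepts whenever every augmenting path has length at least $r$, and
- it rejects whenever some augmenting path has length less than 1.

We use a consequence of Katona's shadow theorem [10]: if any two members of a family of $m$-subsets of a $k$-set share at least $l$ elements, where $1\le l\le m$, then the family has at most $\binom{k}{m-l}$ members.

**Theorem 7.1.** *Let $r\ge2$.*

(a) *On the ladder $L_k$, $k\ge3$, every criterion with gap $r$ has size at least $\lfloor k/3\rfloor/r$.*

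(b) *On $L_k$, every convex criterion with gap $r$ has dimension at least $k-1$, however large $r$ is.*

(c) *For $r\le n$, every $(G,M)$ with $n$ nodes has a criterion with gap $r$ and size $O((n/r)\log r)$.*

**Proof.** On the ladder, let the length of each step be its payment, and let the bridge have length zero. By Observation 3.1, every toll vector with sum $r$ gives an accepted instance. If the labelings for two such vectors agree at $u$, the construction of Lemma 3.2 gives an accepted instance with an augmenting path of length (3). This length must be at least 1.

(a) Put $m=\lfloor k/3\rfloor$ and $l=\lceil m/r\rceil$. For each $m$-subset of $\{1,\dots,k\}$, place the toll $r/m$ on its members and fix a passing labeling. By (3), two subsets with the same label at $u$ share at least $l$ elements. Katona's bound gives

$$|\Lambda_u|\ge\binom km\Big/\binom{k}{m-l}=\prod_{j=0}^{l-1}\frac{k-m+j+1}{m-j}\ge2^l.$$

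(b) Suppose that the dimension is at most $k-2$. Apply Radon's theorem, as in Theorem 4.2, to the $k$ toll vectors which place all of $r$ on one level. We obtain toll vectors with disjoint supports and equal labels at $u$. Then (3) is zero, a contradiction.

(c) Put $q=\lceil n/r\rceil$ and $\hat c(e)=\min\{q,\lfloor q\,c(e)\rfloor\}$. An augmenting path $P$ has at most $n/2$ edges outside $M$. If $c(P)\ge r$, then $\hat c(P)\ge\min\{q,\,qr-n/2\}=q$. If $c(P)<1$, then $\hat c(P)<q$.

For the weights $w=q-\hat c$, the instance is optimal if and only if every augmenting path has $\hat c(P)\ge q$. So the $q$-exact criterion of Theorem 2.2, applied to these weights, has gap $r$. Its size is $O(\log\binom{n+q}{q})=O((n/r)\log r)$. ∎

For ordinary shortest paths, one real potential per node certifies the exact distance. For shortest valid paths, criteria in the sense of Section 2 with $b\ge1$ bits per node have gap $\Omega(n/b)$ in the worst case. Convex criteria need $\Omega(n)$ potentials per node to achieve any finite gap.
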